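\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\mm}{\mathsf m}
\newcommand{\mg}{\mathsf g}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\push}{push}
\DeclareMathOperator{\pop}{pop}
\DeclareMathOperator{\dist}{dist}

\title{MaxWeight Stability Is Undecidable\\ in a Multipartite Quantum Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum switch serves queued requests by fusing Link-Level Entanglements (LLEs). If every LLE expires after one slot, MaxWeight scheduling is throughput optimal. Bhambay, Vasantam and Walton showed that this can fail when LLEs are stored, which raises the question of what the stability region of MaxWeight is. We show that for general topologies this question has no algorithmic answer. We construct a fixed switch, with multipartite requests and independent links that generate LLEs in batches, for which it is undecidable from the rational Bernoulli arrival rates whether MaxWeight is positive recurrent or transient. Only one link stores LLEs, only one arrival rate varies, and the rates stay a fixed distance inside the capacity region. The proof rests on a universality theorem. Every rational vector field that is constant on the cells of a finite rational arrangement of hyperplanes through the origin can be embedded in the fluid dynamics of MaxWeight in such a switch.
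\end{abstract}

\section{Introduction}

A quantum switch distributes entanglement among the users attached to it. Each link repeatedly creates Link-Level Entanglements (LLEs). A request names a group of links, and is served by a joint measurement on one LLE from each of them. Requests wait in queues, while unused LLEs wait in memory until they decohere. The switch is therefore a two-sided queueing system, in which the present schedule changes the service available later.

The standard scheduler for constrained queues is MaxWeight \cite{TE}, which needs no knowledge of arrival rates. It is throughput optimal when LLEs last for one slot \cite{Stolyar,VT}. For longer, geometric lifetimes, Zubeldia, Jhunjhunwala and Maguluri \cite{ZJM} determined the stability region in the Y and W topologies, which have at most three links. They found MaxWeight to be throughput optimal in the W topology with homogeneous decoherence and success probabilities. Bhambay, Vasantam and Walton \cite{BVW} then treated general topologies (see also \cite{MDPN}). They characterized the capacity region and approached it with their Average Reward Entanglement (ARE) policy. They also gave a switch in which MaxWeight is unstable inside that region.

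ARE solves a Markov Decision Process (MDP) whose state space grows exponentially with the number of links. The polynomial-time policy of Srikant \cite{Srikant} guarantees a fraction of capacity, and related matching problems with abandonment are NP-hard \cite{YV}. It thus matters for which traffic MaxWeight can still be used. This paper asks whether the analysis of \cite{ZJM} can be extended to general topologies: given a switch and its arrival rates, can one tell whether MaxWeight is stable?

We prove that one cannot. Without memory, the fluid model of MaxWeight is a gradient flow of a convex function. With memory, a decision leaves LLEs behind, and these trigger service in the next slot that MaxWeight did not take into account. We show that this delayed service can cancel the gradient exactly and put an arbitrary piecewise constant field in its place.

Undecidability in queueing goes back to Gamarnik \cite{Gam}, who treated constrained random walks and generalized priority policies. Gamarnik and Katz \cite{GK} treated static priority networks with deterministic arrivals and services and some finite buffers. Those constructions count jobs exactly, whereas here every request queue has independent Bernoulli arrivals. Bramson, D'Auria and Walton \cite{BDW} showed that MaxWeight can be unstable in multihop networks, whereas our requests make a single hop. The closest stochastic result in method is that of Baeumer and Kresin \cite{BK}, who prove that stationarity of signed ReLU Hawkes processes is undecidable. Like us, they use machines that must halt from every configuration, in the manner of Hooper \cite{Hooper}.

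The computational part of our proof adapts known ideas. These are Hooper's recursion \cite{Hooper,KO}, its use in stability problems \cite{BBKT}, the coding of stacks by real numbers \cite{SS}, and the simulation of maps by piecewise constant or clocked flows \cite{AMP,Branicky}. We prove the versions that we need. The main new ingredient is the realization of such flows by MaxWeight through contention for LLEs alone.

\subsection{Our contributions}
We work in the model of \cite{BVW}, with no constraint on schedules other than the availability of LLEs.
\begin{enumerate}
\item We prove that MaxWeight is universal (Theorem~\ref{thm:univ}). Any rational, scale-invariant, piecewise constant field can be embedded in the fluid dynamics of a switch in which just one link has memory.
\item We give a fixed switch whose MaxWeight stability region is undecidable (Theorem~\ref{thm:main}). The alternatives are positive recurrence and transience, and the rates lie on a line segment strictly inside the capacity region. One link with memory is the least possible, since with none MaxWeight is throughput optimal.
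\item In the same switch, lowering one arrival rate causes infinitely many changes between stability and transience. On the stable rates, the mean backlog has no computable upper bound (Corollary~\ref{cor}).
\end{enumerate}
Our switches are large and exactly tuned. They use multipartite requests, batches of LLEs and unequal success probabilities. The results rule out a general stability criterion. They make no claim about restricted classes, such as switches with only two-link requests.

\subsection{Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:construct} constructs a switch from a vector field. Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. The appendices construct the field that performs the computation.

\section{System Model and Dynamics}\label{sec:model}

\subsection{Basic Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ for the maximum, Euclidean and $\ell_1$ norms. The unit vectors are $\e_i$, the all-ones vector is $\one$, and $x_+=\max(x,0)$.

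\subsection{Switch Topology and Dynamics}
A switch has finite sets $\mathcal R$ of request types and $\mathcal L$ of links, and a buffer size $B$. Type $r$ uses the links $\mathcal L_r\subset\mathcal L$. At the start of slot $t$ there are $Q_r(t)$ requests of type $r$ and $Z_l(t)$ stored LLEs on link $l$. The following events then occur in order.
\begin{enumerate}
\item Link $l$ generates $a_l(t)$ LLEs, where the $a_l(t)$ are bounded and i.i.d.\ in $t$. A schedule $n\in\mathbb Z_+^{\mathcal R}$ is \emph{feasible} if $\sum_{r:\,l\in\mathcal L_r}n_r\le\min(Z_l(t)+a_l(t),B)$ for every $l$.
\item A feasible $n\le Q(t)$ is chosen. Each of the $n_r$ attempts of type $r$ consumes its LLEs, and removes a request with probability $\gamma_r$.
\item A request of type $r$ arrives with probability $\lambda_r$.
\item Each unused LLE on link $l$ decoheres with probability $d_l\in(0,1]$.
\end{enumerate}
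All these random variables are independent. A link \emph{has memory} if $d_l<1$.

\subsection{MaxWeight and the Capacity Region}
MaxWeight chooses a feasible $n\le Q(t)$ that maximizes $Q(t)\cdot n$. Ties may be broken by any rule, possibly random, that depends only on the current state.

In our switches $0<\lambda_r,\gamma_r<1$, and every single request is feasible in every slot. Hence the empty state can be reached from any state, through slots with no arrivals and no failures. Also every state $(Q,0)$ can be reached from the empty state, through slots in which all attempts fail. Positive recurrence and transience refer to the class of the empty state. In the transient case $|Q(t)|\to\infty$ almost surely.

Following \cite{BVW}, a policy is \emph{agnostic} if it looks only at the LLEs. The set $\cC^\circ$ consists of the $\lambda$ for which the stationary service rate of some agnostic policy exceeds $\lambda_r$ for every $r$. The set $\cC^\epsilon$ requires a margin of $\epsilon$ for every $r$. By \cite[Theorem 1]{BVW}, $\cC^\circ$ is the capacity region up to its boundary.

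\section{Programming MaxWeight}\label{sec:construct}

\subsection{Conic Fields}
A \emph{conic field} $v$ on $\R^M$ assigns a rational vector to each open cell of a finite arrangement of rational hyperplanes through the origin. Let $v_\delta(\xi)$ be the convex hull of its values on the cells whose closures are within distance $\delta$ of $\xi$. We study $\dot\xi=v(\xi)+\theta\e_M$, where $\theta\in[0,1]$ is an input.

For a nondecreasing function $\delta(t)\ge0$, a \emph{$\delta$-solution} is a continuous path $\xi$ for which there is a measurable $\hat v(t)\in v_{\delta(t)}(\xi(t))$ with
\[
\Big|\xi(t)-\xi(s)-\int_s^t(\hat v(u)+\theta\e_M)\,du\Big|\le\delta(t)\qquad\text{for all } s\le t.
\]
The $0$-solutions are the Filippov solutions. They exist for all positive times from every initial point \cite{Filippov}. Thus a $\delta$-solution on a bounded interval can always be continued.

\begin{defn}
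The field \emph{drains} at $\theta$ if there is $T$ such that every $0$-solution has $\xi(t)=0$ for $t\ge T|\xi(0)|$. It \emph{escapes} at $\theta$ if there are $\xi^*\neq0$ and $\epsilon_*>0$ with the following property. For all large $c$, every $t^{3/4}$-solution on $[c,\infty)$ with $|\xi(c)-c\xi^*|\le c^{3/4}$ has $|\xi(t)|\ge\epsilon_* t$ for all $t\ge c$.
\end{defn}

We often use the following \emph{drift principle}. Let $f$ be continuous, and suppose that $f(t)-f(s)\le-\beta(t-s)+\delta$ whenever $f>\delta'$ on $(s,t)$, where $\beta,\delta\ge0$. Then
\begin{equation}\label{eq:drift}
f(t)\le\max\{f(0)-\beta t,\ \delta'\}+\delta .
\end{equation}
To see this, take $s$ to be the last time up to $t$ with $f(s)\le\delta'$, or $s=0$ if there is none.

\subsection{Writing and Reading the Memory}
Fix a conic field $v$. The switch will keep $\xi$ in the differences between $M+1$ queues, called \emph{registers}. A further queue, $\mm$, uses the link with memory. MaxWeight compares several schedules whose weights identify the cell containing the current state. Each leaves a different number of LLEs in memory, so the winner is \emph{written} there. If some of these LLEs survive, MaxWeight consumes them in the next slot, and the accompanying service \emph{reads} what was written. The remaining queues, called \emph{gates}, enforce this menu of schedules.

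\subsubsection{The extended field}
For $y=(y_0,\dots,y_M)$ let $\xi(y)=(y_r-y_0)_{r=1}^M$. With $\Lambda=5\max|v|+7$, define the conic field
\begin{equation}\label{eq:w}
w(y)=\big(0,v(\xi(y))\big)+\begin{cases}\Lambda\one,&\max_r y_r>\frac32\min_r y_r,\\ -\one,&\max_r y_r<\frac32\min_r y_r.\end{cases}
\end{equation}
Number its cells $1,\dots,k$, and let $w_i$ be its value on cell $i$. Take a rational normal to each hyperplane, oriented towards cell $i$, and let $\alpha_i$ be the sum of these normals. Then the closure of cell $i$ is $\{y:\alpha_i\cdot y\ge\alpha_j\cdot y\text{ for all }j\}$. Put $K=2k$, $w_{i+k}=w_i$ and $\alpha_{i+k}=\alpha_i$.

\subsubsection{Options}
We use vectors $q=(q_\mm,q_\mg,q_0,\dots,q_M)$, where $\mg$ stands for the gates. We identify $\R^{M+1}$ with the span of $\e_0,\dots,\e_M$. Let $A=2M+3$ and
\[
\phi=\e_0-\e_\mm,\qquad \chi=\e_\mg-A\e_0,\qquad \Omega=\{0\}\cup\{\e_r-2\e_s:\ 0\le r,s\le M,\ r\ne s\}.
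\]
The switch will operate near the cone
\[
\cK=\{q:\ \phi\cdot q=\chi\cdot q=0,\ \ \omega\cdot q\le0\text{ for all }\omega\in\Omega\}.
\]
All coordinates of a nonzero point of $\cK$ are positive and comparable. For $z\in\{1,\dots,K\}$, $\varsigma=\pm1$ and $\omega\in\Omega$ we define two \emph{options}:
\begin{align*}
\text{write }z:\quad & o=z\phi+\eta\alpha_z+\varsigma\chi+\omega,\\
\text{read }z:\quad & o=z(\e_\mm-\tfrac12\e_0)+\eta\beta_z+\varsigma\chi+\omega .
\end{align*}
The constant $\eta$ and the vectors $\beta_z\in\R^{M+1}$ are fixed below. There are $J=4K|\Omega|$ labelled options. Put $p=1/(100J)$.

\subsubsection{Calibration}
A stored LLE will survive with a small rational probability $\kappa\in(0,\frac12]$. How small is determined in Lemma~\ref{lem:collapse} and depends only on $v$. Put
\[
\tilde\phi=\phi+\kappa(\e_\mm-\tfrac p2\e_0),\qquad \vartheta=\frac{1-\kappa p/2}{1-\kappa},
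\]
and define the linear map
\[
Pq=\Big(\frac{\vartheta q_\mm+Aq_\mg+q_0}{\vartheta+A^2+1},\ q_1,\dots,q_M\Big).
\]
Then $P\tilde\phi=P\chi=0$, and $Pq=(q_0,\dots,q_M)$ on $\cK$. On $\R^{M+1}$ the map $P$ is diagonal with positive entries. Define $\beta_1,\dots,\beta_K$ by
\begin{equation}\label{eq:cal}
pP\alpha_z+w_z+p\sum_{j=1}^z\binom zj\kappa^j(1-\kappa)^{z-j}\,(pP\beta_j+w_z)=0,\qquad z=1,\dots,K.
\end{equation}
This system is triangular, so it has a unique solution, which is rational. Choose a rational $\eta\in(0,\kappa]$ so small that $\eta\|\alpha_z\|_1$ and $\eta\|\beta_z\|_1$ are at most $\min(\kappa,1/20)$ for all $z$.

\subsection{The Switch}\label{sec:switch}
Let $D$ be a common denominator of the coordinates of the options. Choose an even $H$ so large that, for every option $o$, the integers
\[
n_\mm(o)=2K+o_\mm,\qquad n_r(o)=H/2+Do_r\quad(0\le r\le M)
\]
lie in $[1,H]$. In particular $H\ge3K$. The request types are the \emph{core} types $\mm,0,\dots,M$ and, for each option $o$, a separate \emph{bundle} of $2H+o_\mg=2H\pm1$ gates. Let $N$ be the total number of gates. The buffer size is $B=3H$, and the links are as follows.
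\begin{center}\small
\begin{tabular}{p{0.27\textwidth}p{0.29\textwidth}p{0.22\textwidth}l}
\hline
Link & Used by & LLEs per slot & $d_l$\\ \hline
memory & $\mm$ & $2K$ & $1-\kappa$\\
mode & all gates & $3H$ with prob.\ $p$, otherwise $H$ & $1$\\
one for each pair of gates in different bundles & these two gates & $1$ & $1$\\
a cap for each core type $r$ & $r$ & $H$ & $1$\\
a limiter for each core type $r$ & $r$, and $2H-n_r(o)$ gates of each bundle $o$ & $2H$ & $1$\\ \hline
\end{tabular}
\end{center}
A slot is \emph{working} if the mode link has $3H$ LLEs, and \emph{balancing} otherwise. From now on $Z(t)$ is the number of LLEs stored on the memory link.

We describe the queues by
\[
q_\mm=Q_\mm,\qquad q_r=DQ_r\ \ (0\le r\le M),\qquad q_\mg=\frac1N\sum_jQ_j,\qquad x_j=Q_j-q_\mg,
\]
where $j$ runs over the gates. For a schedule $n$ put $\nu(n)=(n_\mm,\sum_jn_j,n_0/D,\dots,n_M/D)$. Then
\begin{equation}\label{eq:weight}
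Q\cdot n=q\cdot\nu(n)+\sum_jx_jn_j .
\end{equation}
Define
\[
\bar\nu=\big(2K,\ (1+p)H,\ (1-\tfrac p2)\tfrac HD\one\big),\qquad a=\bar\nu+p(k+\tfrac12)\tilde\phi+\eta\theta\e_M .
\]
All entries of $a$ are positive. For a small rational $\gamma>0$, set
\[
(\gamma_\mm,\lambda_\mm)=(\gamma,\gamma a_\mm),\qquad(\gamma_r,\lambda_r)=(\gamma/D^2,\gamma a_r/D),\qquad(\gamma_j,\lambda_j)=(\gamma N,\gamma a_\mg)
\]
for registers $r$ and gates $j$. We take $\gamma$ so that all these lie in $(0,1)$ for every $\theta\in[0,1]$. Given the schedule $n$, the mean increments in a slot are
\begin{equation}\label{eq:incr}
\E[q(t+1)-q(t)]=\gamma(a-\nu(n)),\qquad\E[x_j(t+1)-x_j(t)]=\gamma(\nu_\mg(n)-Nn_j).
\end{equation}
We call this switch $\mathsf S(v)$ and its arrival vector $\lambda(\theta)$. The input $\theta$ affects only $\lambda_M$, which is an increasing affine function of it.

\section{Main Results}\label{sec:results}

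\subsection{Universality}
A \emph{fluid limit} is a limit in distribution, as $c\to\infty$, of the paths $t\mapsto Q(\lfloor ct/(\gamma\eta)\rfloor)/c$ started from states with $|Q(0)|\le c$. We attach to it the linear images $q$, $y=Pq$ and $\xi=\xi(y)$.

\begin{thm}\label{thm:univ}
Let $v$ be a conic field and $\theta\in[0,1]$. Run MaxWeight in $\mathsf S(v)$ with arrival rates $\lambda(\theta)$.
\begin{enumerate}
\item[(a)] There is $T_0$ such that, for every fluid limit, almost surely $\xi$ is a Filippov solution of $\dot\xi=v(\xi)+\theta\e_M$ on each interval after $T_0$ on which the limit is nonzero.
\item[(b)] If $v$ drains at $\theta$, the switch is positive recurrent with finite mean backlog, and $\lambda(\theta)\in\cC^\circ$.
\item[(c)] If $v$ escapes at $\theta$, the switch is transient.
\end{enumerate}
\end{thm}

\subsection{Undecidability}
The next result is proved in the appendices.

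\begin{thm}\label{thm:field}
Let $\cH\subset\{1,2,\dots\}$ be recursively enumerable. There are a conic field $v$ on $\R^{21}$, an integer $b\ge3$ and a rational $\theta_0\in(\frac1{b-1},1)$ with the following property. At
\[
\theta_e=\tfrac1{b-1}+b^{-e}\big(\theta_0-\tfrac1{b-1}\big),\qquad e=0,1,2,\dots,
\]
the field drains if $e\in\cH\cup\{0\}$, and escapes otherwise.
\end{thm}

\begin{thm}\label{thm:main}
Let $\cH\subset\{1,2,\dots\}$ be recursively enumerable. There is a switch with rational parameters, multipartite requests and exactly one link with memory, and there is a computable sequence of rational arrival vectors $\lambda^{(1)},\lambda^{(2)},\dots$, such that:
\begin{enumerate}
\item[(a)] the vectors differ in one coordinate only, which decreases in $e$;
\item[(b)] they all lie in $\cC^\epsilon$ for a single $\epsilon>0$;
\item[(c)] for every tie-breaking rule, MaxWeight at $\lambda^{(e)}$ is positive recurrent with finite mean backlog if $e\in\cH$, and transient if $e\notin\cH$.
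\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Take $\cH$ in Theorem~\ref{thm:main} to be the halting set. For the resulting switch:
\begin{enumerate}
\item[(a)] no algorithm decides, from a rational $\lambda\in\cC^\epsilon$, whether MaxWeight is positive recurrent;
\item[(b)] the stability region meets a line in infinitely many components, so it is neither semialgebraic nor a finite union of convex sets;
\item[(c)] with lexicographic tie-breaking, no total computable function of $e$ bounds the stationary mean of $\|Q\|_1$ at $\lambda^{(e)}$ for all $e\in\cH$.
\end{enumerate}
\end{cor}

\section{Proofs of Main Results}\label{sec:proofs}

Let $\Pi$ be the Euclidean projection onto $\cK$. We measure the distance from the operating cone by
\[
\Delta=\Big(\|q-\Pi q\|^2+\frac1N\sum_jx_j^2\Big)^{1/2}.
\]
Constants in $O(\cdot)$ may depend on the whole switch. We first identify the optimal schedules on the cone. We then show that the cone attracts every state, and that $y=Pq$ follows $w$ near it.

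\subsection{Schedules on the Cone}

\begin{lem}\label{lem:sched}
Let $Q$ be a positive real vector in which each gate exceeds the sum of the core entries. Every feasible maximizer of $Q\cdot n$ has the following form.
\begin{itemize}
\item In a balancing slot it serves $H$ gates of one bundle, with $n_\mm=\min(2K+Z,H)$ and $n_r=H$ for the registers.
\item In a working slot it serves all gates of one bundle $o$, with $n_\mm=\min(n_\mm(o),2K+Z)$ and $n_r=n_r(o)$ for the registers.
\end{itemize}
This applies if $x=0$ and $q\in\cK\setminus\{0\}$. In that case every balancing schedule above is optimal. The optimal options are those with $\omega\cdot y=0$ and either sign $\varsigma$ that
\[
\text{write some }z\text{ maximizing }\alpha_z\cdot y\ \text{ if }Z=0,\qquad\text{read }\min(Z,K)\ \text{ if }Z>0 .
\]
Reading when $Z=0$, or not reading $\min(Z,K)$ when $Z>0$, loses weight at least $y_0/4$.
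\end{lem}

\begin{proof}
The pair links force the scheduled gates to be distinct members of one bundle. Suppose that the bundle has an unscheduled gate and the mode link has a spare LLE. Add that gate, and lower each positive core entry of $n$ by one. The result is feasible and has larger weight. So the gates are as stated. With $H$ gates the limiters add nothing to the caps. With the whole bundle $o$, the limiter of $r$ says that $n_r\le n_r(o)$. This gives the two forms.

On the cone, the core entries of $Q$ sum to at most $(2M+2)q_0$, which is less than $Aq_0=q_\mg$. By \eqref{eq:weight}, up to a common constant, the options have weights
\[
\eta\alpha_z\cdot y+\omega\cdot y\quad(\text{write }z),\qquad\big(\min(z,Z)-\tfrac z2\big)y_0+\eta\beta_z\cdot y+\omega\cdot y\quad(\text{read }z).
\]
Since $|y|\le2y_0$, the terms in $\eta$ are at most $y_0/10$ in absolute value. The claims follow.
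\end{proof}

Call a slot \emph{regular} if $\Delta\le\epsilon_0|q|$ and $|q|\ge1/\epsilon_0$, where $\epsilon_0$ is a small constant. In a regular slot every queue exceeds $B$, so the constraint $n\le Q$ is inactive. Each gate still exceeds the sum of the core queues, and all weights are within $O(\Delta)$ of their values on the cone. Hence the schedule has the form in Lemma~\ref{lem:sched}. A working slot writes if $Z=0$ and reads $\min(Z,K)$ otherwise. The chosen $\omega$, and the chosen $z$ in the case of a write, satisfy
\begin{equation}\label{eq:approx}
\omega\cdot y\ge-O(\Delta),\qquad\dist(y,\text{cell }z)=O(\Delta),
\end{equation}
where cell $i+k$ means cell $i$. For the second bound, $\alpha_z\cdot y$ is within $O(\Delta)$ of its maximum. We then use Hoffman's inequality \cite{Hoffman}: the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints.

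\subsection{Attraction to the Cone}
We use the distance to a cone as a Lyapunov function, as in proofs of state space collapse \cite{ES,MS}. The point requiring care is that $\kappa$ is chosen before $\beta_z$, $\eta$, $D$ and $H$.

\begin{lem}\label{lem:collapse}
If $\kappa$ is small enough in terms of $v$, there are $c_1>0$ and a martingale $\mathcal M_1$, with bounded increments and $\mathcal M_1(0)=0$, such that from every initial state
\[
\Delta(t)\le(\Delta(0)-c_1t)_++O\Big(1+\max_{s\le t}|\mathcal M_1(s)|\Big).
\]
\end{lem}

\begin{proof}
Fix a state with $\Delta>0$ and put $u=q-\Pi q$. Let $Q^*$ be the real queue vector with coordinates $\Pi q$ and equal gates. Since $q\ge0$, $q\neq0$ and $\cK$ contains a positive vector, $\Pi q\ne0$.

Let $n$ be the MaxWeight schedule, and let $n^\circ$ be any feasible maximizer of $Q^*\cdot n^\circ$ in the same slot. Then $Q^*\cdot n\le Q^*\cdot n^\circ$, and $Q\cdot n\ge Q\cdot\min(n^\circ,Q)\ge Q\cdot n^\circ-O(1)$. Thus $(Q-Q^*)\cdot n\ge(Q-Q^*)\cdot n^\circ-O(1)$. We bound the next value of $\Delta$ by the distance to $Q^*$ and use \eqref{eq:weight} and \eqref{eq:incr}. This gives
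\begin{equation}\label{eq:sq}
\tfrac12\E[\Delta(t+1)^2-\Delta(t)^2]\le\gamma\,\E\Big[u\cdot(a-\nu(n^\circ))-\sum_jx_jn_j^\circ\Big]+O(1).
\end{equation}
Lemma~\ref{lem:sched} leaves some freedom in the choice of $n^\circ$, which we now use.

\emph{Balancing slots.} Let $s_j$ be $\sgn x_j$ minus its average over the gates, and put $\pi_j=\frac HN(1+s_j/8)$. Then $\sum_j\pi_j=H$ and $\frac34\le N\pi_j/H\le\frac54$. If a bundle has total $\pi$-mass $m$, its gates satisfy $H\pi_j/m\le5H/(6H-3)\le1$. So it has a random $H$-element subset with these inclusion probabilities. Choosing the bundle with probability $m/H$ gives a random schedule that serves gate $j$ with probability $\pi_j$. As $\sum_jx_j=0$ and $N\le3HJ$, some choice has
\[
\sum_jx_jn_j^\circ\ge\sum_jx_j\pi_j=\frac{H\|x\|_1}{8N}\ge\frac{\|x\|_1}{24J}.
\]
In a working slot the same sum is at least $-\|x\|_1$. Since $p=1/(100J)$, its mean is at least $\|x\|_1/(50J)$.

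\emph{Working slots.} If $o$ is the option of $n^\circ$, then averaging over the two kinds of slot gives
\begin{equation}\label{eq:mean}
a-\E\nu(n^\circ)=p(k+\tfrac12)\tilde\phi+\eta\theta\e_M-p\,o-(1-p)\min(Z,H-2K)\,\e_\mm .
\end{equation}
Suppose that $Z=0$. Then \eqref{eq:mean} equals $-p[(z-k-\frac12)\phi+\varsigma\chi+\omega]$, up to an error of norm at most $(K+2)\kappa$. For some $i\le k$, both $z=i$ and $z=i+k$ are optimal. So we may choose the signs of $z-k-\frac12$ and of $\varsigma$, and any $\omega\in\Omega$ with $\omega\cdot\Pi q=0$. The inner product of the main term with $u$ can therefore be made at most $-\frac p2\Psi(u)$, where
\[
\Psi(u)=|u\cdot\phi|+|u\cdot\chi|+\max\{u\cdot\omega:\ \omega\in\Omega,\ \omega\cdot\Pi q=0\}.
\]
The vector $u$ lies in the normal cone of $\cK$ at $\Pi q$, which is generated by $\pm\phi$, $\pm\chi$ and these $\omega$. On this cone $\Psi(u)=0$ forces $u\cdot u\le0$. There are finitely many normal cones, so $\Psi(u)$ is at least a positive multiple of $\|u\|$, with a constant depending only on $M$.

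If instead $Z\ge1$, the norm of \eqref{eq:mean} is at most $Z$ times a constant depending only on $M$ and $K$.

\emph{The drift.} We have $\|u\|\le\Delta\le\|u\|+\|x\|_1$, and $\Delta'-\Delta\le(\Delta'^2-\Delta^2)/(2\Delta)$ for any $\Delta'$. Hence \eqref{eq:sq} yields constants $c_0,C_0>0$, depending only on $M$ and $K$, with
\[
\E[\Delta(t+1)-\Delta(t)]\le\gamma(-c_0+C_0\kappa+C_0Z(t))+O(1/\Delta(t)).
\]
Also $\E Z(t+1)\le\kappa(2K+Z(t))$. Fix $\kappa\le\frac12$ with $C_0(1+4K)\kappa\le c_0/2$. Then $\Delta+2\gamma C_0Z$ has drift at most $-\gamma c_0/4$ whenever it exceeds a constant. It has bounded increments, and $Z\le B$. Let $\mathcal M_1$ be its martingale part, and apply \eqref{eq:drift} to its linear interpolation.
\end{proof}

\subsection{Time-Scale Separation}
Call slot $s$ \emph{settled} if, for some $s'\le s$, we have $Z(s')=0$ and the slots $s',\dots,s$ are all regular. By induction, a settled slot empties the memory unless it writes, and writing $z$ leaves $z$ LLEs. So a settled slot with $Z(s)>0$ directly follows a write, and has $Z(s)\le K$.

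We draw any tie-breaking randomness before the mode link is revealed. The option that would be used if slot $s$ were working is then known at the start of the slot. Let $\omega(s)$ be its component in $\Omega$. Let $z(s)$ be its write index if $Z(s)=0$, and put $z(s)=z(s-1)$ otherwise.

\begin{lem}\label{lem:exact}
There is a martingale $\mathcal M_2$, with bounded increments and $\mathcal M_2(0)=0$, such that whenever the slots $t_1,\dots,t_2-1$ are settled,
\[
y(t_2)-y(t_1)=\sum_{s=t_1}^{t_2-1}\Big[\gamma\eta\,(w_{z(s)}+\theta\e_M)-\gamma p\,P\omega(s)\Big]+\mathcal M_2(t_2)-\mathcal M_2(t_1)+O(1).
\]
\end{lem}

\begin{proof}
Let $R(s)$ be $y(s+1)-y(s)$ minus the bracket. Put $G(s)=0$ if $Z(s)=0$, and otherwise
\[
G(s)=-\gamma\big[Z(s)\,P(\e_\mm-\tfrac p2\e_0)+\eta\,(pP\beta_{Z(s)}+w_{z(s-1)})\big].
\]
Write $\E_s$ for expectation given the information at the start of a settled slot $s$. Formula \eqref{eq:mean} holds there for the actual schedule. We apply $P$ to it, and use \eqref{eq:incr} and $P\tilde\phi=P\chi=0$.

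If $Z(s)>0$, this gives $\E_sR(s)=G(s)$, while $G(s+1)=0$. If $Z(s)=0$ and $z=z(s)$, it gives
\[
\E_sR(s)=-\gamma\big[pz\,P\phi+\eta\,(pP\alpha_z+w_z)\big].
\]
In this case $Z(s+1)$ is binomial with parameters $z$ and $\kappa$ with probability $p$, and is zero otherwise. By \eqref{eq:cal},
\[
\E_sG(s+1)=-\gamma\big[pz\kappa\,P(\e_\mm-\tfrac p2\e_0)-\eta\,(pP\alpha_z+w_z)\big].
\]
The two expressions add up to $-\gamma pzP\tilde\phi=0$. In both cases $R(s)+G(s+1)-G(s)$ is bounded and has conditional mean zero. Let $\mathcal M_2$ be the sum of these terms over the settled slots. The terms in $G$ telescope.
\end{proof}

\subsection{Fluid Limit and Stability: Proof of Theorem~\ref{thm:univ}(a) and (b)}
The increments of $Q$ are bounded, so the scaled paths are tight and their limits are uniformly Lipschitz. Over $O(c)$ slots, $\mathcal M_1$ and $\mathcal M_2$ are $o(c)$ in probability. In each slot the memory empties with probability at least $(1-\kappa)^B$, so the longest gap between slots with $Z=0$ is also $o(c)$ in probability. By Skorokhod's representation theorem we may argue along sample paths.

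By Lemma~\ref{lem:collapse}, there is a constant $T_1$ after which every limit has $x=0$ and $q\in\cK$. Near a later time with $y\neq0$, all slots are settled for large $c$. By \eqref{eq:approx}, close enough to that time only cells whose closures contain $y$, and only $\omega$ with $\omega\cdot y=0$, occur. Lemma~\ref{lem:exact} then gives, at almost every such time,
\begin{equation}\label{eq:fluid}
\dot y\in w_0(y)+\theta\e_M+\operatorname{cone}\{-P\omega:\ \omega\in\Omega,\ \omega\cdot y=0\}.
\end{equation}
Here $w_0(y)$ is the set $w_\delta(y)$ with $\delta=0$.

On $\cK$, the equality $y_r=2y_s$ means that $y_r$ is a largest coordinate and $y_s$ a smallest. So the last term of \eqref{eq:fluid} can only lower largest coordinates and raise smallest ones. Consider $f=y_r-\frac32y_s$. When $f>0$, the coordinate $y_r$ is not smallest and $y_s$ is not largest, so that term does not increase $f$. By \eqref{eq:w},
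\begin{equation}\label{eq:inner}
\dot f\le\tfrac52(\max|v|+1)-\tfrac12\Lambda=-1\qquad\text{when }f>0 .
\end{equation}
Hence $\max_ry_r\le\frac32\min_ry_r$ after a constant time $T_0$. From then on the last term of \eqref{eq:fluid} vanishes whenever $y\ne0$. Applying the linear map $\xi(\cdot)$ proves (a).

Now suppose that $v$ drains. A maximal interval after $T_0$ on which $y\ne0$ begins either at $T_0$ or at a time when $\xi=0$. In both cases (a) shows that $\xi$ vanishes after a constant time. From then on $y=y_0\one$, and \eqref{eq:w} gives $\dot y_0=-1$ while $y_0>0$. So all fluid limits vanish after a common finite time.

Since the increments are bounded, there is $T'$ such that, uniformly over states with $|Q(0)|=c$,
\begin{equation}\label{eq:contract}
\E|Q(\lceil T'c\rceil)|^2=o(c^2).
\end{equation}
We apply the usual state-dependent drift argument \cite{Dai,DM}. For large $c$, the mean of $|Q|^2$ falls by at least $c^2/2$ over this block of slots, while the sum of $1+|Q|$ over the block is $O(c^2)$. So the expected sum of $1+|Q|$ up to the return to a finite set is finite. This gives positive recurrence and a finite stationary mean.

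Finally, suppose that $\lambda(\theta)\notin\cC^\circ$. The service vectors of agnostic policies form a compact convex set, being a linear image of the occupation measures of a finite unichain MDP. By separation there is a nonzero $h\ge0$ with $h\cdot\lambda(\theta)\ge R^\star(h)$, where $R^\star(h)$ is the optimal average $h$-weighted service. By the Bellman equation for this MDP (see \cite{BVW}), every policy has expected weighted service at most $tR^\star(h)+O(1)$ in $t$ slots. So $\E[h\cdot Q(t)]\ge h\cdot Q(0)-O(1)$. With $Q(0)=c\one$ this contradicts \eqref{eq:contract}. \hfill$\blacksquare$

\subsection{Transience: Proof of Theorem~\ref{thm:univ}(c)}
Start with $Z=0$, and with $Q$ within $O(1)$ of the point of the cone at which
\[
y=c\,\big(5|\xi^*|\one+(0,\xi^*)\big).
\]
At this point $\max_ry_r\le\frac32\min_ry_r$. Assign the time $t=c+\gamma\eta s$ to slot $s$, and interpolate linearly. By the Azuma--Hoeffding inequality and a union bound over $s$, the event that $|\mathcal M_1|,|\mathcal M_2|\le t^{2/3}$ at all times has probability tending to one as $c\to\infty$. We work on this event. Lemma~\ref{lem:collapse} gives $\Delta=O(t^{2/3})$ throughout.

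We may assume that $\epsilon_*\le|\xi^*|$. Let $\tau$ be the first slot time at which one of the inequalities
\begin{equation}\label{eq:boot}
|y|\ge\epsilon_*t/4,\qquad\max_ry_r\le\tfrac95\min_ry_r
\end{equation}
fails, and suppose that $\tau<\infty$. For large $c$, all slots before $\tau$ are regular, and hence settled. In these slots $\omega\cdot y\le-\frac15\min_ry_r$ for every nonzero $\omega\in\Omega$. So \eqref{eq:approx} forces $\omega(s)=0$.

By Lemma~\ref{lem:exact} and \eqref{eq:approx}, $y$ is an $O(t^{2/3})$-solution for $w$ on $[c,\tau]$. Therefore $\xi(y)$ is a $t^{3/4}$-solution for $v$ there. Continue it beyond $\tau$. Since $v$ escapes, $|y(\tau)|\ge|\xi(\tau)|/2\ge\epsilon_*\tau/2$. The calculation \eqref{eq:inner} and the drift principle give $y_r(\tau)-\frac32y_s(\tau)\le O(\tau^{2/3})$ for all $r,s$. For large $c$, both inequalities in \eqref{eq:boot} thus hold at $\tau$, a contradiction.

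So the queues grow linearly with positive probability, from a state that the empty switch can reach. The chain is transient. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
Take $v$ from Theorem~\ref{thm:field}, the switch $\mathsf S(v)$, and $\lambda^{(e)}=\lambda(\theta_e)$. Part (a) of Theorem~\ref{thm:main} holds by construction, and part (c) follows from Theorem~\ref{thm:univ}. The field drains at $\theta_0$, so $\lambda(\theta_0)\in\cC^\epsilon$ for some $\epsilon>0$. Since $\lambda^{(e)}\le\lambda(\theta_0)$, part (b) follows.

Corollary~\ref{cor}(a) is immediate. Part (b) holds because the halting set and its complement are both infinite.

For (c), suppose that an integer-valued computable bound $m(e)\ge1$ exists. For $e\in\cH$, the stationary law gives mass at least $\frac12$ to $\{\|Q\|_1\le2m(e)\}$. From this set the switch is empty after $2m(e)$ slots if there are no arrivals, no failures and no surviving LLEs. This has probability at least some computable $p_e>0$. So the empty state has stationary mass at least $p_e/2$. By stationarity, the switch started empty has $\E\|Q(t)\|_1\le2m(e)/p_e$ for all $t$.

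For $e\notin\cH$ this expectation tends to infinity. It is a rational number computable from $e$ and $t$. Searching for a violation of the bound would therefore enumerate the complement of the halting set, which is impossible. \hfill$\blacksquare$

\section{Conclusion}
The capacity region of a quantum switch is described by a finite MDP, but the part of it that MaxWeight stabilizes can be undecidable. A single link with memory is enough. Exact descriptions such as that of \cite{ZJM} must therefore be confined to restricted classes of switches. This strengthens the case for policies, such as ARE, that account for the LLEs they leave behind. It remains open whether stability is decidable for two-link requests, or for unit buffers with independent Bernoulli generation.

\appendix

\section{A Stack Machine}

The appendices prove Theorem~\ref{thm:field}. They do not involve the switch, and their notation is independent of Sections~\ref{sec:construct}.2 and~\ref{sec:switch}. Fix a Turing machine $U$ that halts on the unary input $e$ exactly when $e\in\cH\cup\{0\}$. Draining concerns all initial states, so we need a machine that halts from \emph{every} configuration when $U$ halts. We use Hooper's idea of starting fresh simulations recursively.

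\paragraph{Encoding.} The machine has a finite control and six stacks: two tape stacks, two token stacks, a history stack and an input stack. Number the control states, and separately the symbols, by elements of $\{1,\dots,S\}$. Symbol $1$ is the unary digit, and $\bot\ne1$ is a bottom marker. Let $b=2S+1$ and
\[
\push_s(x)=(2s-1+x)/b .
\]
The intervals $I_s=\push_s([0,1])$ are disjoint and lie in $[1/b,1-1/b]$. A stack is any number in $[0,1]$. If it lies in $I_s$, its top symbol is $s$ and $\pop=\push_s^{-1}$. The empty stack is $\theta_0=\push_\bot(\frac12)$. The number $\theta_e$ in Theorem~\ref{thm:field} equals $\push_1^e(\theta_0)$. Control state $s$ is written as $\push_s(\frac12)$ and is read from any point of $I_s$.

A configuration is a point of $[0,1]^7$. One step reads the control and the top symbols, writes a new control state, and pushes or pops at most one symbol on each stack. The input stack also allows the operations $x\leftarrow\theta$ and $x\leftarrow\max(\pop x,\theta)$. The machine halts if some coordinate lies in no $I_s$, or if it meets a state or symbol for which it has no instruction.

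\paragraph{Subroutines.} Take $\theta=\theta_e$. A \emph{counted loop} sets the input stack to $\theta$. While its top is $1$, it applies $x\leftarrow\max(\pop x,\theta)$ and executes a fixed instruction on another stack. When entered at its beginning, the loop runs $e$ times. It also ends from any configuration. Indeed, $x\ge\theta_e$ after one iteration, and after $e$ more we would have $x\ge\theta_0$, which lies above $I_1$.

\textsc{Open} pushes a separator on each tape stack, pushes $1^e$ on one of them by a counted loop, and sets $U$ to its initial state. \textsc{Close} pops $e$ symbols by a counted loop, and then pops the separators. \textsc{Forward} simulates one step of $U$ and pushes a record of that step on the history stack. It treats a separator as blank tape and does not pop it. It halts the machine if $U$ halts. \textsc{Backward} pops a record and undoes the step. All four subroutines end from any configuration, and none changes the token stacks.

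\paragraph{Program.} A control bit marks one token stack as \emph{own} and the other as \emph{parent}. The \emph{pile} on such a stack is its top block of tokens, which may be infinite. A call pushes the return address and the state of $U$ on the history stack, flips the bit, and pushes a separator on the new own stack. A return reverses these operations. The program is:
\begin{quote}
\textsc{Main}: forever \{add a token to the own pile; call \textsc{Run}\}.

\textsc{Run}:
\begin{enumerate}
\item \textsc{Open}.
\item While the parent pile is nonempty \{remove a token from it; call \textsc{Run}; \textsc{Forward}; add a token to the own pile\}.
\item While the own pile is nonempty \{remove a token from it; \textsc{Backward}; call \textsc{Run}; add a token to the parent pile\}.
\item \textsc{Close}; return.
\end{enumerate}
\end{quote}
Let $\Sigma$ be the set of configurations at which the machine does not halt. It is a finite union of disjoint closed cubes. Let $f(x,\theta)\in[0,1]^7$ be the successor of $x\in\Sigma$. Let $x^*$ be the configuration at the start of \textsc{Main} with empty stacks.

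\begin{lem}\label{lem:machine}
Let $\theta=\theta_e$. If $U$ halts on $e$, there is $N_0$ such that no run visits $\Sigma$ more than $N_0$ times. Otherwise the run from $x^*$ never halts, never pops $\bot$, and stays at distance at least $b^{-2}$ from the complement of $\Sigma$.
\end{lem}

\begin{proof}
The \emph{budget} of a call is the height of the caller's own pile. A call with finite budget makes only calls of smaller budget. By induction it either halts the machine, or returns with the state of $U$ and all stacks except the input stack restored. If it returns, it has simulated as many steps of $U$ on $e$ as its budget. A call with infinite budget makes calls of finite budget, and continues the simulation until the machine halts.

If $U$ does not halt, the same induction shows that every call in the run from $x^*$ returns. This run pops only symbols that it has pushed or loaded. Each coordinate has the form $\push_s(x)$ with $x\in[1/b,1-1/b]$, which gives the distance bound.

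Suppose that $U$ halts in $m$ steps and that some run is infinite. Every call begun during this run has budget less than $m$ and returns, so we may regard it as a single instruction. The run cannot be in \textsc{Main} at this level, since the budgets there grow without bound. For the same reason each execution of loop 2 ends. In loop 3 the own pile must be finite, and it shrinks. So the run performs infinitely many returns from calls that were already in progress at time zero, each into \textsc{Run}.

Let $h_i$ be the height of the own pile after the $i$th such return. Execution resumes just after a call in loop 2 or loop 3. In either case at least $h_i+1$ tokens are added to the parent pile in loop 3 before the next return. Thus $h_{i+1}\ge h_i+1$. Once $h_i>m$, loop 3 makes a call of budget at least $m$, a contradiction.

So every run halts. The sets of configurations that survive $n$ steps are compact and nested, and their intersection is empty. One of them is therefore empty.
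\end{proof}

\section{A Piecewise Linear Map}

Call a function \emph{PL} if it is built from rational linear forms by maxima, minima and rational linear combinations. On each cube $C$ of $\Sigma$, the map $f$ is given by a formula $f_C$ in affine functions and maxima. For a large integer $L_0$, the coordinatewise maximum $\max_C[f_C(x,\theta)-L_0\dist(x,C)]$ agrees with $f$ on $\Sigma\times[0,1]$. Here distances are in the maximum norm.

In this formula, replace $\theta$ by a variable $I$ and multiply each additive constant by a variable $\sigma$. We obtain a PL map $\hat f(\sigma,x,I)$. It equals $\sigma f(x/\sigma,I/\sigma)$ when $\sigma>0$, $x/\sigma\in\Sigma$ and $0\le I\le\sigma$. In the same way, $\min\{1,2b^2\dist(x,\R^7\setminus\Sigma)\}$ gives a PL function $\psi(\sigma,x)\le\sigma$.

Let $\Gamma=(2b)^4$. For $X=(\sigma,h,x)\in\R^9$ define $\Phi(X,I)=(\sigma',h',x')$ by
\[
\sigma'=\Gamma\min(\sigma,2h)_+,\qquad h'=\Gamma\min(\psi,4h-2\sigma)_+,\qquad x'=\min(\Gamma\hat f,\sigma'\one)_+ .
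\]
The coordinate $\sigma$ is a scale, and $h$ records whether the computation is still valid. Put $F(X)=\Phi(X,\theta\sigma_+)$ and $X^*=(1,1,x^*)$.

\begin{lem}\label{lem:map}
Let $\theta=\theta_e$. If $U$ halts on $e$, some iterate of $F$ is identically zero. Otherwise, for every $C$ and all large $c$, the following holds. Any finite or infinite sequence with
\[
|X_0-cX^*|\le Cc^{3/4},\qquad|X_{n+1}-F(X_n)|\le C(c\Gamma^n)^{3/4}
\]
satisfies $c\Gamma^n/2\le|X_n|\le2c\Gamma^n$ for all its terms.
\end{lem}

\begin{proof}
If $h\le0$ then $F(X)=0$. If $h'>0$, then $\sigma>0$, $x/\sigma\in\Sigma$ and $h>\sigma/2$. In that case $\sigma'=\Gamma\sigma$ and $x'/\sigma'=f(x/\sigma,\theta)$. So if $F^{n+1}(X)\neq0$, the first $n$ iterates have positive $h$, and we obtain a run that visits $\Sigma$ at least $n$ times. Lemma~\ref{lem:machine} now gives the first claim.

For the second, we show by induction that $\sigma_n/(c\Gamma^n)$ and $h_n/\sigma_n$ are within $O(c^{-1/4})$ of $1$, and that $x_n/\sigma_n$ is within $O(c^{-1/4})$ of the $n$th configuration of the run from $x^*$. The constants depend on $C$ and $e$, but not on $n$. While these bounds hold and $c$ is large, $\psi(\sigma_n,x_n)=\sigma_n$ and
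\[
F(X_n)=\Gamma\sigma_n\,\big(1,1,f(x_n/\sigma_n,\theta)\big).
\]
The instruction used is that of the exact run. Step $n$ thus adds a relative error $O(c^{-1/4}(2b)^{-n})$. These errors are summable, which controls $\sigma$ and $h$.

An error in a stack is divided by $b$ at a push and multiplied by $b$ at a pop. Writing a control state or loading $\theta$ erases it, and taking a maximum with $\theta$ does not increase it. After step $n$ a stack has at most $n+e+1$ symbols above $\bot$, and $\bot$ is never popped. So the error from step $n$ is magnified by at most $b^{n+e+1}$. The total is $O(c^{-1/4}\sum_n2^{-n})$, which closes the induction.
\end{proof}

\section{A Clocked Field: Proof of Theorem~\ref{thm:field}}

The state is $\xi=(X,Y,\zeta_1,\zeta_2,I)\in\R^{21}$, with $X,Y\in\R^9$. The input $\theta$ is added to the velocity of $I$. Let $\sigma$ be the first coordinate of $X$, and put
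\[
\rho=|\zeta_1|+|\zeta_2|,\qquad\mu=\max(|X|,|Y|,|I|).
\]
Let $L\ge1$ be an integer Lipschitz constant of $\Phi$ for the maximum norm, and let $V=10L$.

The \emph{clock} $\zeta$ turns anticlockwise. In the open first quadrant its velocity is $(-1,4V)$ if $\rho<2\mu$, and $(-1,\frac12)$ if $\rho>2\mu$. In the other quadrants we rotate this rule by multiples of $90^\circ$. The other components of $v$ are as follows.
\begin{center}\small
\begin{tabular}{llll}
\hline
Region & $X$ & $Y$ & $I$\\ \hline
$\rho<\mu$ & $-V\sgn X$ & $-V\sgn Y$ & $-3\sgn I$\\
$\rho>\mu$, first quadrant & $0$ & $V\sgn(\Phi(X,I)-Y)$ & $0$ if $\zeta_1<\sigma$, else $-3\sgn I$\\
$\rho>\mu$, other quadrants & $V\sgn(Y-X)$ & $0$ & $-3\sgn I$\\ \hline
\end{tabular}
\end{center}
Each test is the sign of a PL function that vanishes on no open set, so $v$ is a conic field. All of $X,Y,I$ move at speed at most $V$, including the input.

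For a $\delta$-solution with constant $\delta$, a \emph{start of radius $r$} is a time at which the clock is within $\delta$ of a half-axis, $\rho=r>0$, and $\mu\le0.6r$. In this appendix, constants in $O(\delta)$ depend only on $L$.

\begin{lem}\label{lem:turn}
Consider a start of radius $r$ at the positive $\zeta_1$-axis, with $X=X_0$ and $\mu=\mu_0$. If $\delta/r$ is small enough, there is another start at this half-axis after a time between $r/2$ and $9Lr$. Until then $\rho\ge r/20$. At the new start,
\[
X,Y=F(X_0)+O(\delta),\qquad I=O(\delta),\qquad\rho\le\max(r/2,2L\mu_0)+O(\delta).
\]
\end{lem}

\begin{proof}
\emph{The clock.} Put the start at time $0$. While $\zeta_1>\delta$, all nearby cells are in the fourth or first quadrant, where $\zeta_2$ has velocity at least $\frac12$. So $\zeta_2>\delta$ after an initial period of length $O(\delta)$, in which the state moves by $O(\delta)$. Then $\zeta_1$ has velocity $-1$ until it reaches $\delta$, at time $t_1=r+O(\delta)$. The velocity of $\rho$ is at least $-\frac12$, so $\rho\ge r/2-O(\delta)$.

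When $2\mu-\rho$ exceeds a suitable $O(\delta)$, the velocity of $\rho$ is $4V-1$, and $2\mu-\rho$ has drift at most $-1$. By \eqref{eq:drift},
\[
2\mu-\rho\le(0.2r-t)_++O(\delta).
\]
Hence $\mu\le0.7\rho+O(\delta)$, so the first row of the table is never used. Also $t_1$ is a start. The same argument applies to the other three quarter-turns.

\emph{The first quarter-turn.} Here $X=X_0+O(\delta)$. Until time $t_1-\sigma_+-O(\delta)\ge0.4r-O(\delta)$, the coordinate $I$ is driven towards zero at speed at least $2$. It starts within $0.6r$ of zero, so it is $O(\delta)$ by then. Apart from a period of length $O(\delta)$, it then has velocity $\theta$ up to time $t_1$. Thus $I(t_1)=\theta\sigma_++O(\delta)$.

The target $\Phi(X,I)$ moves at speed at most $4L$, up to an error $O(\delta)$. Each coordinate of $Y-\Phi(X,I)$ starts within $1.2Lr$ of zero and is driven towards zero at speed at least $6L$. By \eqref{eq:drift}, $Y(t_1)=F(X_0)+O(\delta)$.

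\emph{The other quarter-turns.} Here $Y$ is constant up to $O(\delta)$. A quarter-turn that starts at radius $r'$ lasts $r'+O(\delta)$, and begins with $|X-Y|\le1.2r'$ and $|I|\le0.6r'$. By \eqref{eq:drift}, both are $O(\delta)$ at its end.

\emph{The radius.} Throughout, $|I|\le\mu_0+O(\delta)$. The coordinates of $X$ and $Y$ are held fixed or move towards targets of size at most $L\mu_0+O(\delta)$. So $\mu\le L\mu_0+O(\delta)$. Therefore $\rho$ has velocity $-\frac12$ whenever it exceeds $2L\mu_0+O(\delta)$, outside the initial periods. A quarter-turn thus takes the radius from $r'$ to a value between $r'/2-O(\delta)$ and $\max(r'/2,2L\mu_0)+O(\delta)$. The remaining bounds follow.
\end{proof}

\paragraph{Draining.} Suppose that $U$ halts on $e$, and consider a $0$-solution. We claim that $2\mu-\rho$ has derivative at most $-1$ almost everywhere on the set where it is positive. Where $\rho>0$, the clock crosses the half-axes transversally, so $\dot\rho=4V-1$ almost everywhere on that set, while $\dot\mu\le V$. Where $\rho=0$, we have $\dot\rho=0$ almost everywhere, and the first row of the table gives $\dot\mu\le-2$. This proves the claim. So $2\mu\le\rho$ from time $2\mu(0)$ onwards.

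Let $t$ be such a time, with $\rho(t)>0$. The clock reaches the positive $\zeta_1$-axis within time $O(\rho(t))$, and this is a start. By Lemma~\ref{lem:turn} with $\delta=0$ and Lemma~\ref{lem:map}, a fixed number of turns gives $\mu=0$. Each later turn at least halves the radius and takes time proportional to it. So $\rho$ reaches zero within time $C_e\rho(t)$, for a constant $C_e$.

It cannot leave zero again. If $\rho(t')=0$ and $\rho>0$ on $(t',t'']$, the same bound gives a contradiction as $t\downarrow t'$. Since $2\mu\le\rho$ and all velocities are bounded, $v$ drains at $\theta_e$.

\paragraph{Escape.} Suppose that $U$ does not halt on $e$. Take $\xi^*=(X^*,X^*,2,0,0)$, and a $t^{3/4}$-solution with $|\xi(c)-c\xi^*|\le c^{3/4}$. For large $c$, the time $t_0=c$ is a start. Let $t_n$, $r_n$ and $X_n$ be the time, the radius and the value of $X$ after $n$ full turns. We show by induction that $X_0,\dots,X_n$ satisfy the hypothesis of Lemma~\ref{lem:map} with a constant depending only on $L$, and that
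\[
c\Gamma^n/2\le r_n\le7Lc\Gamma^n,\qquad\mu(t_n)\le3c\Gamma^n,\qquad t_n\le63L^2c\Gamma^n .
\]
These bounds hold for $n=0$. Given them, the tolerance up to time $t_n+9Lr_n$ is at most $\delta_n=(126L^2c\Gamma^n)^{3/4}$. For large $c$ the ratio $\delta_n/r_n$ is small, uniformly in $n$.

Lemma~\ref{lem:turn} then gives $X_{n+1}=F(X_n)+O(\delta_n)$, and Lemma~\ref{lem:map} places $|X_{n+1}|$ between $c\Gamma^{n+1}/2$ and $2c\Gamma^{n+1}$. The bounds for $n+1$ follow from Lemma~\ref{lem:turn} and $r_{n+1}\ge|X_{n+1}|$. On $[t_n,t_{n+1}]$ we have $|\xi|\ge\rho/2\ge c\Gamma^n/80$ and $t\le126L^2c\Gamma^n$. So $|\xi(t)|/t$ is bounded below by a positive constant, and $v$ escapes at $\theta_e$. \hfill$\blacksquare$

\end{document}
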